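# Distilled Sensing under Measurement Constraints: A Sharp Threshold for Recovering Sparse Positive Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distilled sensing recovers sparse signals far below the non-adaptive limit when the sensor can aim its energy at individual locations. We determine how much of this gain remains when it cannot. The sensor is any list of $N$ linear measurement settings with Gaussian noise, scaled so that energy $n$ suffices to observe all $n$ components at unit noise level. With this energy, it must find $s$ components of amplitude at least $\alpha$, where $s$ is known and the other components are non-positive. We define a number $\Lambda$ by a convex design problem. Whenever $\Lambda\gg\log\log(nN)$, the threshold for vanishing false and non-discovery proportions is $\alpha=\sqrt{2\Lambda}$. Above it, one survey followed by separate distillation of each candidate succeeds. Below it, every adaptive procedure fails. For sensors that read each location separately, the converse also holds for exactly sparse signals.

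## 1 INTRODUCTION

The benchmark for sparse recovery is a single noisy look at each component of a vector $\mu$,

$$X_i\sim\mathcal N(\mu_i,1),\qquad i=1,\dots,n. \tag{1}$$

Let $n^{1-\beta}$ components equal $\sqrt{2r\log n}$ and the rest be zero. Thresholding these data can make the false-discovery proportion (FDP) and the non-discovery proportion (NDP) vanish if $r>\beta$, but not if $r<\beta$. Haupt, Castro and Nowak (2009) showed that the same sensing energy goes much further when spent sequentially. Their procedure, *distilled sensing* (DS), repeatedly abandons unpromising locations and moves their energy to the others. It lowers the boundary from $r=\beta$ to $r=0$. Any diverging amplitude is in fact enough (Haupt et al., 2011), and the limits of adaptive sensing with freely chosen measurements have since been studied in detail (Arias-Castro et al., 2013; Castro, 2014; Malloy and Nowak, 2014).

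The instruments that motivated DS cannot move energy freely. A telescope exposes a whole field at once, and a magnetic resonance scanner measures Fourier coefficients. Davenport et al. (2016) therefore studied adaptive sensing from a fixed finite ensemble of measurements. For Fourier and restricted isometry ensembles, they proved lower bounds on mean squared error within logarithmic factors of non-adaptive performance. The gain of DS is itself a logarithmic factor, so bounds of this accuracy cannot tell whether it survives.

A similar gap appears in sequential testing. The sharp theory of Chernoff (1959) fixes the hypotheses and sends the error probability to zero, which hides the cost of multiplicity. General bounds for linear bandits pay a union bound or a Gaussian width that the instance-wise lower bounds need not match (Fiez et al., 2019; Katz-Samuels et al., 2020), although such a cost is necessary for particular instances (Chen et al., 2017). The adaptive false discovery guarantees of Jamieson and Jain (2018) assume that each location can be sampled alone.

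Here we find the cost of multiplicity, including its leading constant, as a function of the instrument. We treat the one-sided problem, in which null components satisfy $\mu_i\le0$, with known sparsity. For an instrument with $N$ settings, normalized to be able to reproduce (1), the critical amplitude is $\sqrt{2\Lambda}$, with $\Lambda$ defined by (5) below, provided $\Lambda\gg\log\log(nN)$. This determines the $(\beta,r)$ diagram of every such instrument with at most $\exp(n^{o(1)})$ settings. The boundaries $r=\beta$ and $r=0$ are the two extreme cases.

The optimal strategy is simple. Nearly all the energy goes to one survey designed in advance, and each candidate is then followed up on its own. Our main work is to show that no other use of feedback improves the leading constant.

Section 2 sets out the model and Section 3 the procedure. Section 4 states the theorems, Section 5 evaluates them for specific instruments, and Section 6 examines their hypotheses. All proofs are in the Appendix.

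## 2 SPARSE RECOVERY BY CONSTRAINED SENSING

An *instrument* is a list of real matrices $A_1,\dots,A_N$, each with $n$ columns. Using setting $x$ with energy $\mathcal E\ge0$ returns

$$X=\sqrt{\mathcal E}\,A_x\mu+Z, \tag{2}$$

where $Z$ is a fresh standard normal vector. Put $M_x=A_x^TA_x$. A *design* is a vector $\phi\in[0,\infty)^N$ of energies. Its total energy is $|\phi|=\sum_x\phi_x$, and its information matrix is $M(\phi)=\sum_x\phi_xM_x$. Throughout, we assume that

$$M(\phi^\circ)\succeq I\quad\text{for some design with }|\phi^\circ|=n. \tag{3}$$

Thus the instrument can produce data at least as informative as (1) with energy $n$. Every instrument that identifies $\mu$ satisfies (3) after rescaling. The instrument may vary arbitrarily with $n$, and we write

$$\ell=\log(nN).$$

An instrument is *diagonal* if every $M_x$ is diagonal. This is the observation model of DS with the energy allocation restricted to non-negative combinations of $N$ given patterns. Unrestricted DS has $M_x=e_xe_x^T$. If each $A_x$ is a single row, we have a finite ensemble in the sense of Davenport et al. (2016).

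A *procedure* makes at most $T$ measurements, where $T$ is finite but arbitrary. Each setting and energy may depend on earlier data and on internal randomness. The total energy never exceeds $n$, and the output is a set $\widehat{\mathcal S}$ of locations.

For $1\le s<n$, $\alpha>0$ and $0\le b\le\infty$, let $\mathcal M(s,\alpha,b)$ consist of the vectors $\mu\in\mathbb R^n$ for which some set $\mathcal S$ of size $s$ satisfies

$$\mu_i\ge\alpha\quad(i\in\mathcal S),\qquad -b\le\mu_i\le0\quad(i\notin\mathcal S).$$

The case $b=0$ is exact sparsity, and $b=\infty$ is the usual one-sided testing problem. Let $\mathrm{FDP}=|\widehat{\mathcal S}\setminus\mathcal S|/|\widehat{\mathcal S}|$, with $0/0=0$, and $\mathrm{NDP}=|\mathcal S\setminus\widehat{\mathcal S}|/s$. The minimax risk is

$$\mathcal R(s,\alpha,b)=\inf_{\text{procedures}}\ \sup_{\mu\in\mathcal M(s,\alpha,b)}\mathbb E_\mu[\mathrm{FDP}+\mathrm{NDP}].$$

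Procedures may know $s$, $\alpha$ and $b$. All limits are taken as $n\to\infty$.

## 3 DISTILLED SENSING UNDER CONSTRAINTS

Define

$$R_i(\phi)=\min_{v:\,v_i=1}v^TM(\phi)v,\qquad R_i(\phi,m)=\max_{|\psi|\le m}R_i(\phi+\psi). \tag{4}$$

When $M(\phi)$ is invertible, $R_i(\phi)$ is the precision, or inverse variance, of the least squares estimate of $\mu_i$. So $R_i(\phi,m)$ is the precision available from a survey $\phi$ together with a follow-up of energy $m$ devoted to location $i$. Choosing that follow-up is a design problem of the kind studied by Elfving (1952).

We define $\Lambda$ as the infimum of those $\lambda>0$ for which some design with $|\phi|\le n$ satisfies

$$\sum_{i=1}^n\ \sup_{1\le m\le n/s}\ m\,e^{-\lambda R_i(\phi,m)}\ \le\ n. \tag{5}$$

Each $R_i(\phi,m)$ is concave in $\phi$, so for fixed $\lambda$ this is a convex feasibility problem. Taking $\phi=\phi^\circ$ gives $\Lambda\le\log(n/s)$.

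To interpret (5), set $\lambda=\alpha^2/2$. A null location estimated with precision $R$ looks like a signal with probability about $e^{-\lambda R}$. The $i$th term is therefore roughly the follow-up energy that we expect to waste on location $i$. At $m=n/s$, the condition also limits the expected number of false discoveries to about $s$. Algorithm 1 uses these terms as individual allowances, much as weights are used in multiple testing (Genovese et al., 2006).

> **Algorithm 1: Constrained distilled sensing.**
>
> **Input:** sparsity $s$; a pair $(\lambda,\phi)$ satisfying (5) with $|\phi|\le n$; parameters $0<\epsilon\le1/4$ and $\tau_0>0$.
>
> **Initialize:** Put $\tau_k=(1+\epsilon)^k\tau_0$. Let $c_i$ be the larger of 1 and the $i$th term of (5). Let $k_i$ be the number of $k\ge1$ with $c_ie^{\tau_{k+1}}\le n/s$.
>
> **Survey:** Run the design $(1-2\epsilon)\phi+\epsilon\phi^\circ$.
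>
> **Distillation:** For $k=0,1,\dots$, and for each remaining location $i$ with $k\le k_i$:
>
> 1. If $k\ge1$, run a follow-up $\psi$ that attains $R_i(\phi,c_ie^{\tau_k})$.
> 2. Estimate $\mu_i$ by least squares from the survey and, if $k\ge1$, this one follow-up. Divide by the standard deviation to obtain $Y_{ik}$.
> 3. Discard $i$ if $Y_{ik}\le\sqrt{2\tau_{k+3}}$.
>
> If a follow-up would take the total follow-up energy above $\epsilon n$, stop and return the empty set.
>
> **Output:** the locations never discarded.

Reusing the survey at every step matters. When measurements mix locations, a cheap follow-up can remove the noise from part of the estimate, while the survey continues to supply the part that would be expensive to measure again.

## 4 MAIN RESULTS

The first theorem needs no assumption on the instrument beyond (3).

**Theorem 4.1.** *Fix $\delta>0$, and suppose that $\alpha\to\infty$ and $\alpha^2\ge(2+\delta)\Lambda$. With suitable inputs, Algorithm 1 satisfies*

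$$\sup_{\mu\in\mathcal M(s,\alpha,\infty)}\mathbb E_\mu[\mathrm{FDP}+\mathrm{NDP}]\to0.$$

*Its expected follow-up energy is $o(n)$. It takes $O(\log\log n)$ steps, and a bounded number of steps if $\alpha^2/\log n$ is bounded away from zero.*

For unrestricted DS and $\phi\equiv1$ we have $R_i(\phi,m)=1+m$, so $\Lambda\le1$. This recovers the known sufficiency of any diverging amplitude.

Algorithm 1 makes no attempt to serve several candidates with one follow-up, to test pools of locations, or to revise the survey. The second theorem shows that none of these would help. For its last part, let $\Lambda_{\rm d}$ be the value of $\Lambda$ for the diagonal instrument obtained by deleting the off-diagonal entries of every $M_x$. Since $R_i(\phi)\le M(\phi)_{ii}$, we have $\Lambda_{\rm d}\le\Lambda$.

**Theorem 4.2.** *Suppose that $\Lambda/\log\ell\to\infty$. Then*

$$\mathcal R(s,\alpha,b)\ \ge\ 1-\frac{\alpha^2}{2\Lambda}-o(1)$$

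*in each of the following cases:*

*(a) the instrument is arbitrary and $b/\sqrt\ell\to\infty$, which includes $b=\infty$;*

*(b) the instrument is diagonal and $b\ge0$, which includes exact sparsity;*

*(c) the instrument is arbitrary, $b\ge1/\ell$, and $\Lambda_{\rm d}$ replaces $\Lambda$ in both the hypothesis and the conclusion.*

Together, the two theorems give the phase diagram.

**Corollary 4.3.** *Let $s=\lceil n^{1-\beta}\rceil$ and $\alpha=\sqrt{2r\log n}$, with $0<\beta<1$ and $r>0$. Suppose that $N\le\exp(n^{o(1)})$ and $\Lambda/\log n\to r^*$. In cases (a) and (b), $\mathcal R\to0$ if $r>r^*$, while $\liminf\mathcal R\ge1-r/r^*$ if $r<r^*$.*

Indeed, if $r^*>0$ then $\log\ell=o(\Lambda)$, and if $r^*=0$ only Theorem 4.1 is needed.

## 5 EVALUATION FOR SPECIFIC INSTRUMENTS

In this section $s=\lceil n^{1-\beta}\rceil$. Let $P_i=\max_x(M_x)_{ii}$ be the peak intensity available at location $i$.

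**Proposition 5.1.** *Suppose that $\operatorname{tr}M_x\le1$ for all $x$, and let $0\le\gamma\le1$.*

*(i) If $P_i\le n^{-\gamma+o(1)}$ uniformly over all but $o(n)$ locations, then $\Lambda_{\rm d}\ge(\min\{\beta,\gamma\}-o(1))\log n$.*

*(ii) If the instrument is diagonal and $P_i=n^{-\gamma+o(1)}$ uniformly over all locations, then $\Lambda/\log n\to\min\{\beta,\gamma\}$.*

**Limited field of view.** Suppose that each setting spreads its energy evenly over $n^{\gamma+o(1)}$ locations and reads them separately. The fields may have any shapes and overlaps, subject to (3) and $N\le\exp(n^{o(1)})$. The boundary is

$$r^*=\min\{\beta,\gamma\},$$

even for exactly sparse signals. Adaptivity improves the boundary precisely when $\gamma<\beta$, a regime in which most fields contain no signal.

**Fourier measurements of wavelet coefficients.** Let $\mu$ be the Haar coefficients of a signal whose real Fourier coefficients are measured. Then $P_i$ is at most $2/n$ times the support size of the $i$th wavelet, and all but $o(n)$ supports have size at most $\log n$. Part (i) applies with $\gamma=1$. By Theorem 4.2(c), the boundary stays at $r^*=\beta$ as soon as $b\ge1/\ell$.

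When measurements mix locations, the peak intensity alone does not determine the answer.

**Proposition 5.2.** *Let the settings be the rows of an $n\times n$ orthogonal matrix $U$ whose rows and columns all have the same list of absolute values, up to order. Put $E(m)=\sum_xU_{x1}^2\mathbf 1\{U_{x1}^2\le1/m\}$. Then*

$$\Big|\Lambda-\sup_{1\le m\le n/s}E(m)\log m\Big|\le2\log\ell+1.$$

**A focused core with a diffuse halo.** Write $\mathsf H_B$ for the orthogonal Sylvester–Hadamard matrix of order $B$. Let $n$ and $B=n^{\gamma+o(1)}$ be powers of two, with $\gamma<1$. For fixed $0\le\rho<1$, take

$$U=\begin{pmatrix}\sqrt{1-\rho}\,I&\sqrt\rho\,\mathsf H_{n/2B}\\-\sqrt\rho\,\mathsf H_{n/2B}^T&\sqrt{1-\rho}\,I\end{pmatrix}\otimes\mathsf H_B.$$

Each measurement puts a fraction $1-\rho$ of its energy on $B$ locations and the rest on $n/2$ others. In case (a), the boundary is

$$r^*=\max\{\min(\beta,\gamma),\ \rho\beta\}.$$

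If $0<\gamma<\rho$, it follows the non-adaptive line up to $\beta=\gamma$, stays flat until $\beta=\gamma/\rho$, and then rises again.

## 6 DISCUSSION

Neither of the two main hypotheses of Theorem 4.2 can simply be dropped. In both examples below, $0<\gamma<\beta$, $B=n^{\gamma+o(1)}$ and $\Lambda\sim\gamma\log n$, yet every $r>0$ is enough.

First, allow every set of $B$ locations as a field of view. Then $\log\ell\sim\Lambda$, and any set of at least $B$ locations can be exposed evenly. A uniform survey of energy $n/2$, thresholded at $\alpha/\sqrt8$, misclassifies each location with probability at most $n^{-r/8}$. With high probability it leaves at most $n^{1-c}$ candidates, for some $c>0$. Each can then be given polynomially large energy. So the bound $N\le\exp(n^{o(1)})$ in Corollary 4.3 cannot be relaxed to $\exp(n^{c'})$ for any fixed $c'>0$.

Second, take $U=I\otimes\mathsf H_B$ and $b=0$. The constant row of each block measures its sum, which is either zero or at least $\alpha$. The same two steps, applied to blocks, recover the signal. Exact zeros thus permit pooled tests when measurements mix locations. This advantage is fragile: by Theorem 4.2(c), a background of depth $1/\ell$ restores the boundary $r^*=\gamma$.

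We do not determine the threshold for general mixing instruments under exact sparsity, or in the range $\Lambda=O(\log\ell)$. Theorem 4.1 remains an upper bound in both settings. We also leave open the cost of not knowing $s$, on which the optimal survey may depend.

## 7 APPENDIX

We start with a finite-sample guarantee for the procedure.

**Lemma 7.1.** *Let $\eta=\sum_{k\ge0}e^{-\epsilon^2\tau_k}$, and suppose that*

$$\alpha^2\ge2(1+\epsilon)^5\max\Big\{\frac{\lambda}{1-2\epsilon},\frac{\tau_0}{\epsilon}\Big\}.$$

*For every $\mu\in\mathcal M(s,\alpha,\infty)$, Algorithm 1 has $\mathbb E[\mathrm{FDP}+\mathrm{NDP}]\le4\eta/\epsilon$ and expected follow-up energy at most $3\eta n$.*

*Proof.* Ignore the energy cutoff at first, and generate the data for all possible follow-ups in advance. Each $Y_{ik}$ comes from a deterministic design, so $Y_{ik}\sim\mathcal N(\mu_i\sqrt{\pi_{ik}},1)$, where $\pi_{ik}$ is the precision of that design.

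By (3), $\pi_{i0}\ge\epsilon$. For $1\le k\le k_i$, the energy $m=c_ie^{\tau_k}$ lies in $[1,n/s]$, so $me^{-\lambda R_i(\phi,m)}\le c_i$. Hence

$$\pi_{ik}\ge(1-2\epsilon)R_i(\phi,m)\ge(1-2\epsilon)\tau_k/\lambda.$$

In both cases $\alpha\sqrt{\pi_{ik}}\ge(1+\epsilon)\sqrt{2\tau_{k+3}}$. A signal component therefore fails step $k$ with probability at most $e^{-\epsilon^2\tau_{k+3}}$. A null component passes it with probability at most $e^{-\tau_{k+3}}$.

The number $W$ of missed components thus has $\mathbb EW\le\eta s$. By the definition of $k_i$, we have $c_ie^{\tau_{k_i+2}}>n/s$. So a null location $i$ is reported with probability at most

$$e^{-\tau_{k_i+2}}\,e^{-\epsilon\tau_{k_i+2}}\le\eta sc_i/n.$$

Since $\sum_ic_i\le2n$, the number $V$ of false discoveries has $\mathbb EV\le2\eta s$.

A signal component uses follow-up energy at most $(n/s)\sum_ke^{-\epsilon\tau_k}\le\eta n/s$. A null component reaches step $k\ge1$ with probability at most $e^{-\tau_{k+2}}$, so it uses expected energy at most $\eta c_i$. The expected total is at most $3\eta n$, and the cutoff is reached with probability at most $3\eta/\epsilon$.

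Finally, $\mathrm{FDP}+\mathrm{NDP}\le(V+2W)/s$ without the cutoff, and the empty output has loss 1. The risk is at most $4\eta+3\eta/\epsilon\le4\eta/\epsilon$. □

The converse has three parts. Failure of (5) first yields a prior that no setting can favor. A random background then makes the evidence about different locations nearly uncorrelated. Finally, we show that feedback cannot create a favorable setting.

Until the end of Theorem 7.4, assume the hypotheses of Theorem 4.2, fix $0<\epsilon\le1/10$, put $\lambda=(1-\epsilon)\Lambda$, and take $n$ large. In case (c), read $\Lambda_{\rm d}$ for $\Lambda$. Call a sequence *negligible* if it is $o(\ell^{-C})$ for every $C$. By hypothesis, $e^{-c\lambda}$ is negligible for every fixed $c>0$.

The letter $a$ denotes a pair $(i,m)$, where $i$ is a location and $m\in\{1,2,4,\dots\}$ is at most $n/s$. Each location belongs to at most $3\ell$ pairs. The next lemma is an optimality argument in the style of Kiefer and Wolfowitz (1960).

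**Lemma 7.2.** *There are probability weights $w_a$, vectors $v_a$ with $(v_a)_i=1$, and numbers $R_a\ge\epsilon\|v_a\|^2$ with the following property. Put*

$$p_{xa}=\frac{n\,v_a^TM_xv_a}{R_a},\qquad h_a=(1-2\epsilon)\lambda R_a,\qquad H_a=e^{(1+\epsilon)h_a}.$$

*Then, with $z=1/(1-\epsilon)$ and a negligible $\kappa$, for all $x$ and $a$,*

$$\sum_{a'}w_{a'}p_{xa'}\le z,\qquad w_aH_ap_{xa}\le\kappa,\qquad w_aH_a\le\kappa/s. \tag{6}$$

*In cases (b) and (c), $v_a=e_i$.*

*Proof.* The minimax theorem applied to (4) gives

$$R_i(\phi,m)=\min_{v:\,v_i=1}\Big\{v^TM(\phi)v+m\max_xv^TM_xv\Big\}. \tag{7}$$

Let $F(\phi)=\sum_ame^{-\lambda R_i(\phi,m)}$. Rounding $m$ down to a power of two reduces $me^{-\lambda R_i(\phi,m)}$ by at most a factor of two. Since $\lambda<\Lambda$, it follows that $F(\phi)>n/2$ whenever $|\phi|\le n$.

Let $\phi^*$ minimize $F$ over the compact convex set

$$\mathcal D=\{\epsilon\phi^\circ+(1-\epsilon)\psi:\ |\psi|=n\}.$$

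On $\mathcal D$ we have $M(\phi)\succeq\epsilon I$, so the minimizer in (7) is unique and stays in a compact set. Let $v_a$ be the minimizer at $\phi^*$, let $R_a$ be the minimum, and put $q_{xa}=v_a^TM_xv_a$. Then

$$R_a\ge\epsilon\|v_a\|^2\ge\epsilon,\qquad\sum_x\phi_x^*q_{xa}\le R_a,\qquad mq_{xa}\le R_a.$$

By uniqueness and the envelope theorem, the derivative of (7) at $\phi^*$ in the direction $\phi-\phi^*$ is $\sum_x(\phi_x-\phi^*_x)q_{xa}$. Define

$$g_x=\sum_ame^{-\lambda R_a}q_{xa},\qquad\Omega=\sum_ame^{-\lambda R_a}R_a\ \ge\ \epsilon n/2.$$

Optimality of $\phi^*$ gives $\sum_x\phi_xg_x\le\sum_x\phi_x^*g_x\le\Omega$ for every $\phi\in\mathcal D$. Concentrating $\psi$ on one setting gives $(1-\epsilon)ng_x\le\Omega$. This is the first inequality of (6) for the weights

$$w_a=me^{-\lambda R_a}R_a/\Omega.$$

Next, $H_a\le e^{(1-\epsilon)\lambda R_a}$, and $Re^{-\epsilon\lambda R}$ decreases on $R\ge\epsilon$ once $\epsilon^2\lambda\ge1$. Hence

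$$w_aH_a\le\frac{2m}{\epsilon n}R_ae^{-\epsilon\lambda R_a}\le\frac{\kappa m}{n},\qquad\kappa=2e^{-\epsilon^2\lambda}.$$

The other two inequalities follow from $p_{xa}\le n/m$ and $m\le n/s$.

For a diagonal instrument, the minimizer in (7) is $e_i$. In case (c), apply the argument to the diagonal parts of the $M_x$. Restoring the off-diagonal entries does not change $e_i^TM_xe_i$. □

We next choose the standard deviations of the background. They must be small where a signal may be planted, but large on most of the other coordinates of $v_a$. Random thinning achieves both.

**Lemma 7.3.** *The weights can be modified so that (6) holds with $z=1+4\epsilon$ and another negligible $\kappa$, and so that there are numbers $0\le\sigma_j\le b/(4\sqrt\ell)$, $j=1,\dots,n$, with the following properties.*

*1. Every $a=(i,m)$ with $w_a>0$ has $h_a\le\ell$ and $\sigma_i\le\ell^{-1/2}$.*

*2. In case (b), all $\sigma_j$ are zero. In cases (a) and (c), all $\sigma_j\ge\ell^{-2}$, and every $a$ with $w_a>0$ satisfies*

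$$\sum_{j\ne i}(v_a)_j^2/\sigma_j^2\le\epsilon R_a. \tag{8}$$

*Proof.* By (6), $w_a\le\kappa e^{-h_a}$. The pairs with $h_a>\ell$ therefore have total weight at most $3n\ell\kappa e^{-\ell}=o(1)$. In cases (b) and (c), delete them and renormalize, and take $\sigma_j=0$ or $\sigma_j=\ell^{-2}$ respectively. In case (c), the left side of (8) is zero.

In case (a), put each location in a set $\mathcal J$ independently with probability $\ell^{-2}$. Set $\sigma_j=\ell^{-1/2}$ on $\mathcal J$. Elsewhere set $\sigma_j=\bar\sigma=\min\{\ell,b/(4\sqrt\ell)\}$, which diverges. Define $\tilde w_a=\ell^2w_a\mathbf 1\{i\in\mathcal J\}$, so that $\mathbb E\tilde w_a=w_a$.

Given $i\in\mathcal J$, the left side of (8) has mean at most $(\ell^{-1}+\bar\sigma^{-2})R_a/\epsilon$. By Markov's inequality, (8) fails with conditional probability $o(1)$, uniformly in $a$. So the pairs that violate (8) or have $h_a>\ell$ carry expected $\tilde w$-weight $o(1)$.

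Consider the $N+1$ sums $\sum_a\tilde w_a$ and $\sum_a\tilde w_ap_{xa}$. Each has mean at most 2 and consists of independent terms, one per location, lying in $[0,3\ell^3\kappa]$. By Bernstein's inequality, each is within $\epsilon/2$ of its mean except with probability $2\exp(-c\epsilon^2/(\ell^3\kappa))$, where $c>0$ is absolute. This is $o(1/N)$ because $\kappa$ is negligible.

Fix a set $\mathcal J$ for which all these sums are within $\epsilon/2$ of their means and the violating pairs have weight at most $\epsilon/2$. Delete those pairs and renormalize $\tilde w$, whose remaining mass is at least $1-\epsilon$. Then (6) holds with $2\ell^2\kappa$ in place of $\kappa$, and with

$$z\le\frac{(1-\epsilon)^{-1}+\epsilon/2}{1-\epsilon}\le1+4\epsilon.\qquad\square$$

From now on we keep only pairs of positive weight, and write $\Sigma=\operatorname{diag}(\sigma_j^2)$. The next result is the core of the converse. It uses two familiar devices: moments of truncated likelihood ratios (Ingster, 1997), and a change of measure that stops when a sampling allowance is exhausted (compare Simchowitz et al., 2017). The step that controls all settings at once, under an arbitrary adaptive design, is (12).

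**Theorem 7.4.** *Let $\alpha^2\le2\Lambda$ and $\alpha\le\alpha'\le\alpha+4$. For a fixed vector $\nu$, let $\mathbb P_0$ be the law of a procedure's observations and internal randomness when $\mu\sim\mathcal N(\nu,\Sigma)$. For $a=(i,m)$, let $\mathbb P_a$ be the law when $\mu\sim\mathcal N(\nu+\alpha'e_i,\Sigma)$. Then, uniformly in $\nu$ and in the procedure,*

$$\sum_aw_a\,\mathbb P_a\big(i\in\widehat{\mathcal S},\ |\widehat{\mathcal S}|\le\ell s\big)\le\frac{\alpha^2}{2\Lambda}+18\epsilon+o(1).$$

*Proof.* Pad the procedure with measurements of zero energy so that it makes exactly $T$. Let $\mathcal F_t$ be generated by its internal randomness and first $t$ observations. Let $M^{(t)}$ be the information matrix of its first $t$ measurements, which is $\mathcal F_{t-1}$-measurable.

*Step 1: the likelihood.* In cases (a) and (c), the posterior covariance of $\mu$ given $\mathcal F_t$ is $C_t=(\Sigma^{-1}+M^{(t)})^{-1}$ under all the laws. The posterior means under $\mathbb P_a$ and $\mathbb P_0$ differ by $\alpha'C_t\Sigma^{-1}e_i$.

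Write the $t$th observation as $D_t\mu+Z$. Given $\mathcal F_{t-1}$, it is Gaussian with covariance $Q_t=I+D_tC_{t-1}D_t^T$. Center it under $\mathbb P_0$ and multiply by $Q_t^{-1/2}$ to obtain $\zeta_t$. Conditionally on $\mathcal F_{t-1}$, this vector is standard normal under $\mathbb P_0$. Under $\mathbb P_a$, its mean is shifted by

$$d_{at}=\alpha'Q_t^{-1/2}D_tC_{t-1}\Sigma^{-1}e_i.$$

The identity $C_{t-1}-C_t=C_{t-1}D_t^TQ_t^{-1}D_tC_{t-1}$ gives, for $a=(i,m)$ and $a'=(i',m')$,

$$\sum_{u\le t}\langle d_{au},d_{a'u}\rangle=\alpha'^2J^{(t)}_{ii'},\qquad J^{(t)}=\Sigma^{-1}-\Sigma^{-1}C_t\Sigma^{-1}. \tag{9}$$

Here $0\preceq J^{(t)}\preceq\ell^4I$. Completing the square shows that

$$J^{(t)}_{ii}=\min_v\big\{v^TM^{(t)}v+(e_i-v)^T\Sigma^{-1}(e_i-v)\big\}.$$

Taking $v=v_a$ and using (8), we obtain

$$J^{(t)}_{ii}\le v_a^TM^{(t)}v_a+\epsilon R_a. \tag{10}$$

In case (b), $\mu$ is deterministic and $d_{at}=\alpha'D_te_i$. The first identity in (9) and the bound (10) then hold with $J^{(t)}=M^{(t)}$, which is diagonal.

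*Step 2: stopping.* Put $\theta=2(1-5\epsilon)\Lambda/\alpha'^2$. Let $t_a$ be the largest $t\in\{0,\dots,T\}$ with $v_a^TM^{(t)}v_a\le\theta R_a$. This is a stopping time, since $M^{(t)}$ is increasing and predictable. Define

$$L_a=\exp\sum_{t\le t_a}\Big(\langle d_{at},\zeta_t\rangle-\tfrac12\|d_{at}\|^2\Big),\qquad G_{aa'}=\sum_{t\le\min(t_a,t_{a'})}\langle d_{at},d_{a't}\rangle.$$

Then $L_a$ is the density of $\mathbb P_a$ relative to $\mathbb P_0$ on $\mathcal F_{t_a}$.

For large $n$ we have $\alpha'^2\le3\Lambda\le3\ell$. By (10),

$$G_{aa}\le\alpha'^2(\theta+\epsilon)R_a\le(2-7\epsilon)\Lambda R_a\le2h_a.$$

Under $\mathbb P_a$, the variable $\log L_a-G_{aa}/2$ is a sum of conditionally Gaussian martingale increments with total conditional variance at most $2h_a$. The exponential martingale bound gives

$$\mathbb P_a(L_a>H_a)\le e^{-\epsilon^2h_a/4}=o(1). \tag{11}$$

This is uniform in $a$, because $R_a\ge\epsilon$.

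We also have, for every $a$ and every outcome,

$$\Big(\sum_{a':\,t_{a'}\ge t_a}G_{aa'}^2\Big)^{1/2}\le\ell^6.$$

Indeed, by (9) these $G_{aa'}$ are entries of the single vector $\alpha'^2J^{(t_a)}e_i$, each repeated at most $3\ell$ times. Its norm is at most $3\ell^5$ in cases (a) and (c). In case (b), its norm is $G_{aa}\le2\ell$.

*Step 3: no setting becomes favorable.* Fix a setting $x$, and put

$$y_a=w_ap_{xa}L_a\mathbf 1\{L_a\le H_a\},\qquad S_x=\sum_ay_a.$$

By (6), $0\le y_a\le\kappa$, so $\sum_ay_a^2\le\kappa S_x$. Ordering each two pairs by their stopping times and applying the Cauchy–Schwarz inequality gives

$$\sum_{a,a'}y_ay_{a'}|G_{aa'}|\le2\ell^6S_x\sqrt{\kappa S_x}.$$

Let $k=\lceil\ell^2\rceil$. For any pairs $a_1,\dots,a_k$, with repetitions allowed,

$$\mathbb E_0\Big[L_{a_1}\cdots L_{a_k}\exp\Big(-\sum_{j<j'}G_{a_ja_{j'}}\Big)\Big]=1.$$

This holds because the integrand is the likelihood ratio for the predictable shifts $\sum_jd_{a_jt}\mathbf 1\{t\le t_{a_j}\}$. Multiply by $\prod_jw_{a_j}p_{xa_j}$, sum over the pairs, and use (6) to get

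$$\mathbb E_0\sum_{a_1,\dots,a_k}y_{a_1}\cdots y_{a_k}\exp\Big(-\sum_{j<j'}G_{a_ja_{j'}}\Big)\le z^k.$$

On the event $S_x\ge1$, regard $a_1,\dots,a_k$ as independent draws with probabilities $y_a/S_x$. By Jensen's inequality, the inner sum is at least

$$S_x^k\exp\Big(-\binom k2S_x^{-2}\sum_{a,a'}y_ay_{a'}G_{aa'}\Big)\ge S_x^k\exp\big(-k^2\ell^6\sqrt\kappa\big).$$

Since $\kappa$ is negligible, this is at least $S_x^k/2$. Thus $\mathbb E_0S_x^k\le1+2z^k\le3z^k$ for every $x$, and

$$\mathbb E_0\max_xS_x\le(3N)^{1/k}z=1+4\epsilon+o(1). \tag{12}$$

*Step 4: change of measure.* Let $\phi$ be the total design that the procedure actually uses. If $t_a<T$, then $\sum_x\phi_xp_{xa}>\theta n$. Since $|\phi|\le n$,

$$\begin{aligned}\sum_aw_a\mathbb P_a(t_a<T,\ L_a\le H_a)&=\mathbb E_0\sum_aw_aL_a\mathbf 1\{t_a<T,\ L_a\le H_a\}\\&\le\frac1{\theta n}\mathbb E_0\sum_x\phi_xS_x\ \le\ \frac{1+4\epsilon+o(1)}{\theta}.\end{aligned}$$

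The last expression is at most $\alpha^2/(2\Lambda)+18\epsilon+o(1)$. Here we use $\Lambda\to\infty$, $\alpha^2\le2\Lambda$ and $(1+4\epsilon)/(1-5\epsilon)\le1+18\epsilon$.

If $t_a=T$, then $L_a$ is the likelihood ratio of all the data. By (6),

$$\begin{aligned}&\sum_aw_a\mathbb P_a\big(t_a=T,\ L_a\le H_a,\ i\in\widehat{\mathcal S},\ |\widehat{\mathcal S}|\le\ell s\big)\\&\qquad\le\mathbb E_0\sum_aw_aH_a\mathbf 1\{i\in\widehat{\mathcal S},\ |\widehat{\mathcal S}|\le\ell s\}\ \le\ 3\ell^2\kappa=o(1).\end{aligned}$$

Adding these two bounds and (11) proves the theorem. □

### 7.1 PROOF OF THEOREM 4.1

Choose $\epsilon\le1/4$ with $2(1+\epsilon)^5/(1-2\epsilon)<2+\delta$, and set

$$\lambda=\frac{(1-2\epsilon)\alpha^2}{2(1+\epsilon)^5},\qquad\tau_0=\frac{\epsilon\alpha^2}{2(1+\epsilon)^5}.$$

Then $\lambda>\Lambda$, so a design satisfying (5) exists. Since $\tau_0\to\infty$, we have $\eta\to0$, and Lemma 7.1 gives the claims about risk and energy. Step $k\ge1$ is run only if $(1+\epsilon)^{k+1}\tau_0\le\log n$, which gives both bounds on the number of steps. □

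### 7.2 PROOF OF THEOREM 4.2

We may assume $\alpha^2\le2\Lambda$, since the bound is otherwise trivial. Take the weights and standard deviations of Lemma 7.3.

Draw $a_1,\dots,a_s$ independently from $w$, conditioned on their locations $i_1,\dots,i_s$ being distinct. By (6), any $s-1$ locations carry weight at most $3\ell\kappa=o(1)$. So the conditioning event has positive probability, and the law of $a_1$ given the other pairs is at most $(1+o(1))w$.

Put $\mathcal S=\{i_1,\dots,i_s\}$. With independent standard normal variables $\xi_j$, define

$$\mu_j=\sigma_j(\xi_j-2\sqrt\ell)+\alpha'\mathbf 1\{j\in\mathcal S\},$$

where $\alpha'=\alpha$ in case (b) and $\alpha'=\alpha+4$ otherwise. With probability $1-o(1)$, all $|\xi_j|\le2\sqrt\ell$. On that event, Lemma 7.3 shows that $\mu\in\mathcal M(s,\alpha,b)$, with signal set $\mathcal S$. The loss is bounded, so the worst-case risk of any procedure is at least its average loss under this prior, measured against $\mathcal S$, minus $o(1)$.

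If $|\widehat{\mathcal S}|>\ell s$, then $\mathrm{FDP}\ge1-1/\ell$. By exchangeability of the pairs,

$$\mathbb E[\mathrm{FDP}+\mathrm{NDP}]\ge1-\frac1\ell-\mathbb P\big(i_1\in\widehat{\mathcal S},\ |\widehat{\mathcal S}|\le\ell s\big).$$

Condition on $a_2,\dots,a_s$, and let $\nu$ be the mean of the background plus these $s-1$ planted components. Theorem 7.4 bounds the last probability by $\alpha^2/(2\Lambda)+18\epsilon+o(1)$. Since $\epsilon$ can be arbitrarily small, the theorem follows. □

### 7.3 PROOFS OF PROPOSITIONS 5.1 AND 5.2

*Proposition 5.1.* For the diagonal instrument, $R_i(\phi,m)=M(\phi)_{ii}+mP_i$.

Part (i) is trivial if $\gamma=0$. Otherwise take $m=n^{\gamma'}$ with $0<\gamma'<\min\{\beta,\gamma\}$. On the $(1-o(1))n$ locations in the hypothesis, $mP_i=o(1)$. Since $\operatorname{tr}M(\phi)\le n$, the average of $R_i(\phi,m)$ over these locations is at most $1+o(1)$. By Jensen's inequality, (5) requires $(1-o(1))\,me^{-\lambda(1+o(1))}\le1$. This forces $\lambda\ge(\gamma'-o(1))\log n$.

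For (ii), it remains to bound $\Lambda$ from above. With $\phi=\phi^\circ$ and $\lambda\ge1$, the $i$th term of (5) is at most $e^{-\lambda}/P_i$. Hence $\Lambda\le(\gamma+o(1))\log n$. Also $\Lambda\le\log(n/s)\le\beta\log n$. □

*Proposition 5.2.* Let $\Delta$ be the supremum in the statement. For designs with positive entries, $R_i(\phi)^{-1}=\sum_xU_{xi}^2/\phi_x$. Take $\phi\equiv1$ and $\psi_x=mU_{xi}^2$. For $\ell\le m\le n/s$,

$$R_i(\phi,m)^{-1}\le\sum_x\frac{U_{xi}^2}{1+mU_{xi}^2}\le E(m/\ell)+\frac1\ell.$$

Therefore $(\log m)/R_i(\phi,m)\le\Delta+\log\ell+1$. The same bound holds for $m<\ell$, since $R_i(\phi,m)\ge1$. So $\Lambda\le\Delta+\log\ell+1$.

Conversely, fix $1\le m'\le n/s$ and write $E=E(m')$. We claim that $\Lambda\ge E\log m'-2\log\ell-1$. This is trivial if $E<1/\ell$ or $m'<\ell^2$. Otherwise put $m=m'/\ell^2$, and for each $i$ define $v$ by

$$(Uv)_x=U_{xi}\mathbf 1\{U_{xi}^2\le1/m'\}/E.$$

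Then $v_i=1$. Insert these vectors in (7) and average over $i$. Since every row has the same list of absolute values as a column, any design with $|\phi|\le n$ satisfies

$$\frac1n\sum_iR_i(\phi,m)\le\frac1E+\frac1{\ell^2E^2}\le\frac{1+1/\ell}{E}.$$

By Jensen's inequality, (5) forces $\lambda\ge E\log m/(1+1/\ell)\ge E\log m'-2\log\ell-1$. □

## References

E. Arias-Castro, E. Candès, and M. Davenport (2013), On the fundamental limits of adaptive sensing, *IEEE Trans. Inform. Theory*, **59**(1), 472-481.

R. Castro (2014), Adaptive sensing performance lower bounds for sparse signal detection and support estimation, *Bernoulli*, **20**(4), 2217-2246.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang (2017), Nearly optimal sampling algorithms for combinatorial pure exploration, *Proc. COLT*.

H. Chernoff (1959), Sequential design of experiments, *Ann. Math. Statist.*, **30**(3), 755-770.

M. Davenport, A. Massimino, D. Needell, and T. Woolf (2016), Constrained adaptive sensing, *IEEE Trans. Signal Process.*, **64**(20), 5437-5449.

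G. Elfving (1952), Optimum allocation in linear regression theory, *Ann. Math. Statist.*, **23**(2), 255-262.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff (2019), Sequential experimental design for transductive linear bandits, *Proc. NeurIPS*.

C. Genovese, K. Roeder, and L. Wasserman (2006), False discovery control with p-value weighting, *Biometrika*, **93**(3), 509-524.

J. Haupt, R. Castro, and R. Nowak (2009), Distilled sensing: Selective sampling for sparse signal recovery, *Proc. AISTATS*, JMLR W&CP 5.

J. Haupt, R. Castro, and R. Nowak (2011), Distilled sensing: Adaptive sampling for sparse detection and estimation, *IEEE Trans. Inform. Theory*, **57**(9), 6222-6235.

Yu. Ingster (1997), Some problems of hypothesis testing leading to infinitely divisible distributions, *Math. Methods Statist.*, **6**, 47-69.

K. Jamieson and L. Jain (2018), A bandit approach to multiple testing with false discovery control, arXiv:1809.02235.

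J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson (2020), An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits, *Proc. NeurIPS*.

J. Kiefer and J. Wolfowitz (1960), The equivalence of two extremum problems, *Canad. J. Math.*, **12**, 363-366.

M. Malloy and R. Nowak (2014), Near-optimal adaptive compressed sensing, *IEEE Trans. Inform. Theory*, **60**(7), 4001-4012.

M. Simchowitz, K. Jamieson, and B. Recht (2017), The simulator: Understanding adaptive sampling in the moderate-confidence regime, *Proc. COLT*.
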